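# Optimal Graph Selection in Gaussian Graphical Models: The Sharp Threshold for Strong Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the graph of a $p$-dimensional Gaussian graphical model with maximum degree $d$. The only other assumption is that every nonzero partial correlation has magnitude at least $\kappa$. The best published guarantee requires order $\kappa^{-2}d\log p$ samples, and whether the known lower bound is tight has remained open. For fixed $\kappa\le1/2$, and more generally for $\kappa=d^{-o(1)}$, we determine the minimax sample size together with its leading constant. As $d\to\infty$, uniformly over $p>d$, it equals
$$(1+o(1))\,d\Big(\frac{2\log p}{\log d}-1\Big).$$
Thus $o(d\log p)$ samples suffice, however ill-conditioned the model is. For arbitrary $\kappa$, we prove an upper bound of order $\kappa^{-2}\log p+d\log p/\log(2+d\kappa^2)$, which is optimal up to constants whenever $\kappa$ scales as a power of $d$. The main tool is a calibration step that uses $O(\log p)$ additional samples to reduce the possible neighborhoods to a short list.

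**Keywords:** high-dimensional statistics; Gaussian graphical models; structure learning; sharp thresholds

## 1 Introduction

Suppose that we observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma\succ0$. The conditional independence graph of $X$ joins $i\ne j$ exactly when the precision matrix $\Theta=\Sigma^{-1}$ has $\Theta_{ij}\neq0$. Our goal is to recover this graph.

Throughout, $2\le d<p$ and $0<\kappa\le1/2$. Let $\mathcal G(p,d,\kappa)$ be the class of precision matrices whose graph has maximum degree at most $d$ and whose edges satisfy
$$|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}.$$
Let $n^*(p,d,\kappa,\delta)$ be the smallest $n$ for which some estimator recovers the graph with probability at least $1-\delta$ for every $\Theta\in\mathcal G(p,d,\kappa)$.

The guarantees for neighborhood selection (Meinshausen and Bühlmann, 2006), the graphical Lasso (Ravikumar et al., 2011) and CLIME (Cai et al., 2011) impose eigenvalue, norm or incoherence conditions. They therefore do not bound $n^*$. Wang et al. (2010) proved a lower bound, which Misra et al. (2020) state as
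$$\max\left\{\frac{\log\binom{p-d}{2}-1}{4\kappa^2},\ \ \frac{2\big(\log\binom pd-1\big)}{\log\big(1+\frac{d\kappa}{1-\kappa}\big)-\frac{d\kappa}{1+(d-1)\kappa}}\right\}.\tag{1.1}$$
Misra et al. (2020) gave the first upper bound free of further parameters. Their DICE estimator succeeds once
$$n>2d+192\kappa^{-2}d\log p+64\kappa^{-2}\log(4d/\delta).\tag{1.2}$$
These bounds have the same order for bounded $d$, but their ratio is unbounded in general. Kelner et al. (2020) pointed out that it is unknown which of the two is loose. They showed that the order is $\kappa^{-2}\log p$ for attractive models, where necessarily $d\le\kappa^{-2}$, and they matched the order of (1.2) for general models.

### 1.1 Main Results

Define
$$n_0=d+\frac{2d\log(p/d)}{\log d}=d\Big(\frac{2\log p}{\log d}-1\Big).$$
Fix $\delta\in(0,1/2)$. We show that if $d\to\infty$ and $\kappa=d^{-o(1)}$, then
$$n^*(p,d,\kappa,\delta)=(1+o(1))\,n_0\qquad\text{uniformly over }p>d.\tag{1.3}$$
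This improves both known bounds. The upper bound (1.2) is too large by a factor of order $\kappa^{-2}\log d$. The lower bound (1.1) is asymptotically exact when $\log p/\log d\to\infty$, but it misses an additive term $d$, which affects the leading constant when $p$ is polynomial in $d$.

For all values of the parameters, we also prove
$$n^*(p,d,\kappa,\delta)\le C\Big(\frac{\log(p/\delta)}{\kappa^2}+\frac{d\log p}{\log(2+d\kappa^2)}\Big).\tag{1.4}$$
This determines the order of $n^*$ except in the window $1\ll d\kappa^2\le d^{o(1)}$. There a gap of $O(\log d/\log\log d)$ remains.

The difficulty is that $n_0$ can be much smaller than $d\log(p/d)$. This is the ultra-high-dimensional regime of Verzelen (2012), in which sparse regressions can overfit severely. Uniform concentration determines variances of sparse linear combinations only up to a factor polynomial in $d$. The same is true of the diagonal entries $\Theta_{jj}$, which are needed even to interpret the edge-strength condition.

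We overcome this by constructing a surrogate covariance matrix. It may be far from $\Sigma$, but its conditional variances dominate those of $\Sigma$ up to a constant. In the geometry of this matrix, every true neighborhood is described by a linear rule with a large margin. The perceptron argument (Novikoff, 1962), used as a compression scheme (Littlestone and Warmuth, 1986), shows that there are few such sets.

Thresholds of the form $2d\log(p/d)/\log(1+\mathrm{SNR})$ are known for sparse regression with independent covariates and binary coefficients (Reeves et al., 2019). In our problem the covariance, the coefficients and the noise levels are all unknown.

Section 2 presents the estimator that attains (1.3), and §3 gives the matching lower bound. Section 4 treats arbitrary $\kappa$. We compare the bounds in §5 and list the remaining questions in §6. Proofs of the lemmas and of Theorems 2 and 3 are in the appendix.

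### 1.2 Notation

We write $[p]=\{1,\dots,p\}$, $\operatorname{supp}v$ for the support of $v$, and $\|v\|_\Gamma^2=v^\top\Gamma v$ for $\Gamma\succeq0$. For $\Gamma\succ0$, put
$$\gamma_j(\Gamma)=\sqrt{(\Gamma^{-1})_{jj}},\qquad \theta_j=\gamma_j(\Sigma).$$
The set $S_i$ consists of $i$ and its neighbors. Sample covariance matrices are uncentered and normalized by the number of observations. Logarithms are natural, and $C,c$ denote positive absolute constants. Ties are broken by any measurable rule. A procedure whose instructions are undefined returns the empty graph.

## 2 Sparsistency of the List Decoder

We first count sparse vectors with large entries when the covariance is known. We then show how to use this count when only samples are available.

### 2.1 Population Version Analysis

The Cauchy–Schwarz inequality gives
$$|v_j|\le\gamma_j(\Gamma)\|v\|_\Gamma,\qquad \gamma_j(\Gamma)^{-2}=\min_{w:\,w_j=1}\|w\|_\Gamma^2.\tag{2.1}$$
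In particular, the conditional variance $\gamma_j(\Gamma)^{-2}$ is concave in $\Gamma$.

Let $\beta_i=\Theta e_i/\theta_i^2$, with coordinates $\beta_{ij}$. Then
$$\beta_{ii}=1,\qquad\operatorname{supp}\beta_i=S_i,\qquad\|\beta_i\|_\Sigma=\theta_i^{-1},\qquad|\beta_{ij}|\ge\kappa\theta_j/\theta_i\quad(j\in S_i).\tag{2.2}$$
Since $\Sigma\beta_i=e_i/\theta_i^2$, the residual $\beta_i^\top X$ is independent of $(X_j)_{j\ne i}$.

For $A\ni i$, let $\sigma^2_{i,A}=\min\{\|u\|_\Sigma^2:u_i=1,\ \operatorname{supp}u\subseteq A\}$. Whenever $u_i=1$, we have $\|u\|_\Sigma^2=\theta_i^{-2}+\|u-\beta_i\|_\Sigma^2$. Combining this with (2.1) and (2.2) gives the following, which is also Lemma 1 of Kelner et al. (2020):
$$\sigma_{i,A}^2=\theta_i^{-2}\ \text{ if }S_i\subseteq A,\qquad\sigma_{i,A}^2\ge(1+\kappa^2)\theta_i^{-2}\ \text{ otherwise}.\tag{2.3}$$

For $\Gamma\succ0$, $J\subseteq[p]$ and $r>0$, define the family of sets
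$$\mathcal F_J(\Gamma,r)=\big\{J\cap\operatorname{supp}v:\ \|v\|_\Gamma^2\le r,\ \ |v_j|\ge\gamma_j(\Gamma)\text{ for all }j\in J\cap\operatorname{supp}v\big\}.$$
We omit the subscript when $J=[p]$.

**Lemma 1.** $|\mathcal F_J(\Gamma,r)|\le(2p+1)^{4r}$.

The bound involves neither the sizes of the sets nor the eigenvalues of $\Gamma$. It suggests looking for a matrix $\Gamma$ with $\gamma_j(\Gamma)\le C\theta_j$ for all $j$, under which $\theta_i^2\|\beta_i\|_\Gamma^2$ is much smaller than $d\kappa^2$.

### 2.2 Sample Version Analysis

The decoder takes an integer $m>d$ and $\delta\in(0,1)$ as parameters. Set $q=m-d$ and
$$K=\Big(\frac{em}{q}\Big)^2\Big(\delta^{-1}\binom p{d+1}\Big)^{2/q},\qquad L=\frac{2\sqrt5\,em}{q}\Big(\frac p\delta\Big)^{1/q},$$
$$T=\lceil\log(2p/\delta)\rceil,\qquad M=(2p+1)^{10^5K/\kappa^2}.$$
It uses three disjoint blocks of observations.

**Step 1 (confidence set).** Let $\hat\Sigma$ be the sample covariance of the first $m$ observations, and put
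$$\mathcal C=\{G\succeq0:\ \|v\|_G^2\le K\|v\|_{\hat\Sigma}^2\text{ whenever }|\operatorname{supp}v|\le d+1\}.$$
This set is convex and compact. Let $\Gamma_0$ be the largest multiple of the identity in $\mathcal C$. Since $m>d$, we have $\Gamma_0\succ0$ almost surely.

**Step 2 (calibration).** Let $x_1,\dots,x_T$ be the next $T$ observations. Start with weights $W_{0,j}=1$ for $j\in[p]$. For $t=1,\dots,T$, choose
$$G_t\in\arg\min_{G\in\mathcal C}\ \sum_{j}W_{t-1,j}\log\gamma_j(\Gamma_0+G),$$
and set
$$\Gamma_t=\Gamma_0+G_t,\qquad W_{t,j}=W_{t-1,j}\,\frac{(e_j^\top\Gamma_t^{-1}x_t)^2}{\gamma_j(\Gamma_t)^2}.$$
The surrogate covariance is $\bar\Gamma=T^{-1}\sum_{t=1}^T\Gamma_t$.

**Step 3 (list).** Let $\mathcal L$ consist of the members of $\mathcal F(\bar\Gamma,25000K/\kappa^2)$ of size at most $d+1$. Lemma 1 gives $|\mathcal L|\le M$.

**Step 4 (scales).** For $A\ni i$ with $|A|\le d+1$, let $\hat\beta_{i,A}$ minimize $\|u\|_{\hat\Sigma}$ subject to $u_i=1$ and $\operatorname{supp}u\subseteq A$. Let $\tilde\Sigma$ be the sample covariance of $m'=\lceil32\log(2pM/\delta)\rceil$ further observations. Set
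$$\tau_i=\max_{A\in\mathcal L,\ A\ni i}\|\hat\beta_{i,A}\|_{\tilde\Sigma}^{-1}.$$

**Step 5 (selection).** Call a set $A\ni i$ with $|A|\le d+1$ *admissible for $i$* if there is a vector $u$ with $u_i=1$ and $\operatorname{supp}u=A$ such that
$$\|u\|_{\hat\Sigma}\le\frac{3L}{\tau_i},\qquad|u_j|\ge\frac{\kappa\tau_j}{L^2\tau_i}\quad(j\in A).\tag{2.4}$$
Give each admissible set the score
$$\hat\sigma^2_{i,A}=\frac{m\,\|\hat\beta_{i,A}\|^2_{\hat\Sigma}}{m-|A|+1}.$$
Retain the admissible sets whose score is at most $1+\kappa^2/2$ times the smallest score. Output a retained set $\hat S_i$ of minimum size.

**Theorem 1.** *For each $\varepsilon\in(0,1]$ there is $d_0(\varepsilon)$ with the following property. Suppose that $d\ge d_0(\varepsilon)$, $p>d$ and $\kappa\ge d^{-\varepsilon/20}$. The decoder with $m=\lceil(1+\varepsilon)n_0\rceil$ and $\delta=1/p$ uses at most $(1+2\varepsilon)n_0$ observations. For every $\Theta\in\mathcal G(p,d,\kappa)$, it returns $\hat S_i=S_i$ for all $i$ with probability at least $1-6/p$.*

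### 2.3 Proof of Sparsistency of the List Decoder

The first lemma limits how far the sample covariance can understate the variance of a sparse vector.

**Lemma 2.** *Fix $N$ subsets of $[p]$, each of size at most $d+1$. With probability at least $1-\delta$, every $v$ supported in one of them satisfies*
$$\|v\|_\Sigma^2\le(em/q)^2(N/\delta)^{2/q}\,\|v\|_{\hat\Sigma}^2.$$
*In particular, $\Sigma\in\mathcal C$ with probability at least $1-\delta$.*

The next lemma is the central step. Neither its constant nor its sample size depends on $K$, $d$ or the condition number.

**Lemma 3.** *Condition on a first block for which $\Sigma\in\mathcal C$. With probability at least $1-\delta$, we have $\gamma_j(\bar\Gamma)\le50\,\theta_j$ for all $j$.*

A weight $W_{t,j}$ grows when $\Gamma_t$ greatly understates the $j$th conditional variance, while the choice of $G_t$ makes the total weight a supermartingale. The argument uses the first-order condition familiar from log-optimal portfolios (Bell and Cover, 1988), and is related to defensive forecasting (Vovk et al., 2005).

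Let $\mathcal E$ be the event that $\Sigma\in\mathcal C$ and that, for every $i$, both $\|\beta_i\|^2_{\hat\Sigma}\le5/\theta_i^2$ and $S_i\in\mathcal L$. Let $\mathcal E'$ be the event that $\theta_i/L\le\tau_i\le L\theta_i$ for every $i$.

**Lemma 4.** *If $m\ge\log(p/\delta)$, then $\mathbb P(\mathcal E)\ge1-3\delta$ and $\mathbb P(\mathcal E\cap\mathcal E')\ge1-5\delta$.*

Step 5 reuses the first block, because refitting on fresh data would cost $d$ more observations and change the constant in (1.3). The reuse is valid because, on $\mathcal E\cap\mathcal E'$, all admissible sets lie in a small deterministic family.

**Lemma 5.** *If $q\ge CL^{12}K\kappa^{-6}\log(p/\delta)$ for a sufficiently large $C$, then $\hat S_i=S_i$ for all $i$ with probability at least $1-6\delta$.*

It remains to evaluate the parameters in Theorem 1. Since $p>d$, we have $n_0\ge d\log p/\log d\ge d$. The choice of $m$ gives
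$$q\ge\varepsilon n_0,\qquad q\ge\frac{2(1+\varepsilon)d\log(p/d)}{\log d},\qquad\frac mq\le1+\frac1\varepsilon.$$
Hence $q^{-1}\log(p/\delta)\le2/\varepsilon$, and $L=O_\varepsilon(1)$. From $\log\binom p{d+1}\le(d+1)(1+\log(p/d))$ we obtain
$$\frac2q\log\binom p{d+1}\le\frac4\varepsilon+\frac{(1+1/d)\log d}{1+\varepsilon}.$$
Therefore $K=O_\varepsilon(d^{1/(1+\varepsilon)})=O_\varepsilon(d^{1-\varepsilon/2})$. As $\kappa^{-6}\le d^{3\varepsilon/10}$, it follows that
$$L^{12}K\kappa^{-6}\log(p/\delta)=O_\varepsilon(d^{1-\varepsilon/5}\log p)=o(n_0),$$
uniformly in $p$ and $\kappa$. Thus Lemma 5 applies for large $d$. The last two blocks contain $T+m'=O(K\kappa^{-2}\log p)=o(n_0)$ observations. This proves Theorem 1. ∎

## 3 Lower Bound

We now show that no estimator can improve on $n_0$.

**Theorem 2.** *Let $s=d+1$. For every $\delta<1/2$,*
$$n^*(p,d,\kappa,\delta)\ge\max\Big\{d,\ \ \frac{s\,(2\log p-\log s-6)}{\log(5s)}-4\Big\}.\tag{3.1}$$
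*In addition, $n^*(p,d,\kappa,1/4)\ge(\log p)/(8\kappa^2)$.*

The last assertion is the weak-edge bound of Wang et al. (2010), in a form that covers all $p>d$. The bound (3.1) refines their hidden clique construction by making the weights on the clique unknown.

The formula for $n_0$ can be read from this construction. Each observation carries about $\frac12\log d$ nats of information. About $\frac d2\log d$ nats are spent on the weights, and $d\log(p/d)$ more are needed to locate the clique.

## 4 Pairwise Comparison Decoder

For small $\kappa$, the residual variances in (2.3) are too close to compare efficiently. We keep Steps 1–3 and replace Steps 4–5 by a comparison of coefficients.

Let $\tilde\Sigma$ now be the sample covariance of a fresh block of
$$n'=\lceil C(d+\log M+\kappa^{-2}\log(p/\delta))\rceil$$
observations, with $C$ sufficiently large. Redefine
$$\tau_j=\max\{v_j:\ \|v\|_{\tilde\Sigma}\le1,\ \operatorname{supp}v\subseteq A\text{ for some }A\in\mathcal L\}.$$

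Fix $i$ and put $h_j=\kappa\tau_j/(16\tau_i)$. A *candidate* is a vector $u$ with $u_i=1$, $\operatorname{supp}u\in\mathcal L$ and $|u_j|\ge4h_j$ on its support. For $U\ni i$, let $\tilde\beta_{i,U}$ minimize $\|u\|_{\tilde\Sigma}$ subject to $u_i=1$ and $\operatorname{supp}u\subseteq U$. For $a\in\{1,2\}$ and $z$ supported in $U\setminus\{i\}$, define
$$D_a^U(z)=\min\{\|v\|_{\tilde\Sigma}:\ \operatorname{supp}v\subseteq U\setminus\{i\},\ |v_j-z_j|\le ah_j\text{ for all }j\}.$$
*Accept* a candidate $u$ if, for every candidate $u'$ and $U=\operatorname{supp}u\cup\operatorname{supp}u'$,
$$D_1^U(\tilde\beta_{i,U}-u)\le\tfrac13D_2^U(u'-u).\tag{4.1}$$
Output the support of an accepted candidate.

Regression on the union of two supports also appears in DICE. Pairwise comparisons that exploit a lower bound on the coefficients appear in Gao et al. (2023), and selection by pairwise tests is developed in Birgé (2006). Here the functionals $D_a^U$ disregard small coordinatewise errors, so the common part of two supports contributes no dimension term to the noise.

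**Theorem 3.** *Let $R=\sqrt{4+d\kappa^2}$ and*
$$m=2d+\lceil\log(p/\delta)\rceil+\Big\lceil\frac{2}{\log R}\log\Big(\delta^{-1}\binom p{d+1}\Big)\Big\rceil.$$
*For every $\Theta\in\mathcal G(p,d,\kappa)$, the pairwise comparison decoder recovers the graph with probability at least $1-5\delta$. It uses at most*
$$C\Big(\frac{\log(p/\delta)}{\kappa^2}+\frac{d\log p}{\log(2+d\kappa^2)}\Big)$$
*observations.*

Replacing $\delta$ by $\delta/5$ gives (1.4).

## 5 Implications of Our Results

We begin with strong edges.

**Corollary 1.** *Fix $\delta\in(0,1/2)$. Along any sequence with $d\to\infty$, $p>d$ and $\log(1/\kappa)=o(\log d)$, we have $n^*(p,d,\kappa,\delta)/n_0\to1$.*

Indeed, Theorem 1 eventually applies for every $\varepsilon>0$. Since $2\log p-\log d\ge\log d\to\infty$, the second term in (3.1) is $(1-o(1))n_0$.

For example, if $p=d^a$ with $a>1$ fixed, the threshold is $(2a-1)d$. In this case (1.1) gives $(2a-2)d$ to leading order, and (1.2) is of order $\kappa^{-2}d\log d$.

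Next we allow $\kappa$ to be arbitrary. Theorems 2 and 3 give
$$c\Big(\frac1{\kappa^2}+\frac d{\log d}\Big)\log p\ \le\ n^*(p,d,\kappa,1/4)\ \le\ C\Big(\frac1{\kappa^2}+\frac d{\log(2+d\kappa^2)}\Big)\log p.\tag{5.1}$$
For bounded $d$, the left inequality already follows from the weak-edge bound. Comparing the two sides yields the following.

**Corollary 2.** *Fix $b>0$. If $d\kappa^2\le1/b$ or $d\kappa^2\ge d^{\,b}$, then*
$$n^*(p,d,\kappa,1/4)\asymp\Big(\frac1{\kappa^2}+\frac d{\log d}\Big)\log p,$$
*with constants depending only on $b$. This covers $\kappa\asymp d^{-a}$ for every fixed $a\ge0$.*

## 6 Discussion

We have determined the threshold for Gaussian graphical model selection with strong edges, without any condition on the spectrum. Three questions remain.

First, we do not close the window $1\ll d\kappa^2\le d^{o(1)}$. For $t=d\kappa^2\ge2$, the two sides of (5.1) differ by a factor $O(\min\{t,\log d\}/\log t)$, which is $O(\log d/\log\log d)$ as $d\to\infty$.

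Second, when $\kappa$ is a fixed negative power of $d$, we obtain the order of $n^*$ but not its leading constant.

Third, the results are information-theoretic. Both decoders take $d$ and $\kappa$ as inputs and search over subsets of size $d+1$. We make no claim that the same sample sizes are attainable in polynomial time.

## Appendix A: Proofs of Main Results

The standard facts (B.1)–(B.5) are stated in Appendix B.

### A.1 Proofs of Results in Section 2

**Proof of Lemma 1.** Use the inner product $\langle v,w\rangle=v^\top\Gamma w$, and write $\gamma_j=\gamma_j(\Gamma)$. The vectors $y_j=\Gamma^{-1}e_j/\gamma_j$ have norm one and satisfy $\langle v,y_j\rangle=v_j/\gamma_j$.

Take $v$ as in the definition of $\mathcal F_J(\Gamma,r)$, and start from $w=0$. While some $j\in J$ has $|\langle v-w,y_j\rangle|\ge1/2$, add $\frac12\operatorname{sign}(\langle v-w,y_j\rangle)\,y_j$ to $w$. Each update decreases $\|v-w\|_\Gamma^2$ by at least $1/4$, so there are at most $4r$ updates.

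At termination, $|v_j-w_j|<\gamma_j/2$ for all $j\in J$. Hence
$$J\cap\operatorname{supp}v=\{j\in J:|w_j|>\gamma_j/2\}.$$
The vector $w$ is determined by a sequence of at most $4r$ signed indices. There are at most $(2p+1)^{4r}$ such sequences. ∎

**Proof of Lemma 2.** Enlarge each set to a set $A$ of size $d+1$. The corresponding columns of the data matrix equal $Z\Sigma_{AA}^{1/2}$, where $Z$ is a standard Gaussian $m\times(d+1)$ matrix. For $v$ supported in $A$, we therefore have $\|v\|_{\hat\Sigma}^2\ge s_{\min}(Z)^2\|v\|_\Sigma^2/m$. By (B.1),
$$\mathbb P\Big(s_{\min}(Z)\le\frac{q}{e\sqrt m}(\delta/N)^{1/q}\Big)\le\frac\delta N.$$
A union bound over the $N$ sets finishes the proof. ∎

**Proof of Lemma 3.** Write $\gamma_{t,j}=\gamma_j(\Gamma_t)$ and $y_{t,j}=\Gamma_t^{-1}e_j/\gamma_{t,j}$. Then $\|y_{t,j}\|_{\Gamma_t}=1$, the $j$th coordinate of $y_{t,j}$ is $\gamma_{t,j}$, and
$$W_{t,j}=W_{t-1,j}\,(y_{t,j}^\top x_t)^2.$$

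We first bound the weights from above. The derivative of $2\log\gamma_j(\cdot)$ at $\Gamma_t$ in a direction $H$ is $-y_{t,j}^\top Hy_{t,j}$. Since $\Sigma\in\mathcal C$ and $\mathcal C$ is convex, optimality of $G_t$ gives
$$\sum_jW_{t-1,j}\,y_{t,j}^\top(\Sigma-G_t)\,y_{t,j}\le0.$$
As $G_t\preceq\Gamma_t$, it follows that
$$\mathbb E\Big[\sum_jW_{t,j}\,\Big|\,x_1,\dots,x_{t-1}\Big]=\sum_jW_{t-1,j}\|y_{t,j}\|_\Sigma^2\le\sum_jW_{t-1,j}\|y_{t,j}\|_{G_t}^2\le\sum_jW_{t-1,j}.$$
Thus $\mathbb E\sum_jW_{T,j}\le p$. By Markov's inequality, $\max_jW_{T,j}\le e^T$ with probability at least $1-pe^{-T}$.

Next we bound the weights from below. Put $g_{t,j}=y_{t,j}^\top x_t/\|y_{t,j}\|_\Sigma$. For fixed $j$, each $g_{t,j}$ is standard normal given the past, so $g_{1,j},\dots,g_{T,j}$ are independent. By (2.1), $\|y_{t,j}\|_\Sigma\ge\gamma_{t,j}/\theta_j$. Hence
$$W_{T,j}\ge\prod_{t=1}^T g_{t,j}^2\,\gamma_{t,j}^2/\theta_j^2.$$
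A standard normal variable $g$ satisfies $\mathbb E|g|^{-1/2}<2$. Markov's inequality applied to $\prod_t|g_{t,j}|^{-1/2}$ therefore gives $\prod_tg_{t,j}^2\ge(2e)^{-4T}$ for all $j$, with probability at least $1-pe^{-T}$.

Both events hold with probability at least $1-2pe^{-T}\ge1-\delta$. On them, concavity of $\gamma_j(\cdot)^{-2}$ and the arithmetic–geometric mean inequality yield
$$\gamma_j(\bar\Gamma)^{-2}\ge\frac1T\sum_t\gamma_{t,j}^{-2}\ge\Big(\prod_t\gamma_{t,j}^{-2}\Big)^{1/T}\ge\frac1{16e^5\theta_j^2}\ge\frac1{2500\,\theta_j^2}.\qquad∎$$

**Proof of Lemma 4.** The variable $m\theta_i^2\|\beta_i\|_{\hat\Sigma}^2$ is $\chi^2_m$. By (B.3) and $m\ge\log(p/\delta)$, with probability at least $1-\delta$ it is at most $5m$ for all $i$. Intersect this event with the event $\Sigma\in\mathcal C$ and the event of Lemma 3.

Since $\bar\Gamma/2\in\mathcal C$, the vector $v=50\theta_i\beta_i/\kappa$ satisfies
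$$\|v\|_{\bar\Gamma}^2\le2K\|v\|_{\hat\Sigma}^2\le25000K/\kappa^2.$$
By (2.2), $|v_j|\ge50\theta_j\ge\gamma_j(\bar\Gamma)$ on its support $S_i$. Hence $S_i\in\mathcal L$, and $\mathbb P(\mathcal E)\ge1-3\delta$.

Now apply Lemma 2 to the $p$ sets $S_i$. With probability at least $1-\delta$, for all $i$,
$$\|\hat\beta_{i,S_i}\|_\Sigma^2\le\frac{L^2}{20}\|\hat\beta_{i,S_i}\|_{\hat\Sigma}^2\le\frac{L^2}{20}\|\beta_i\|_{\hat\Sigma}^2.$$
On $\mathcal E$, the right side is at most $L^2/(4\theta_i^2)$.

Step 4 evaluates at most $pM$ vectors, all independent of the third block. By (B.2), with probability at least $1-\delta$, the $\tilde\Sigma$-norm of each is within a factor two of its $\Sigma$-norm. Taking $A=S_i$ gives $\tau_i\ge\theta_i/L$. By (2.1), every $\hat\beta_{i,A}$ has $\Sigma$-norm at least $1/\theta_i$, so $\tau_i\le2\theta_i\le L\theta_i$. ∎

**Proof of Lemma 5.** The hypothesis implies $m\ge\log(p/\delta)$, so Lemma 4 applies. Consider the deterministic family
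$$\mathcal F_0=\mathcal F(\Sigma,\,9L^{12}K/\kappa^2).$$
For fixed $A\ni i$ with $|A|\le d+1$, (B.4) shows that $\hat\sigma_{i,A}^2/\sigma_{i,A}^2$ is distributed as $\chi^2_\nu/\nu$, where $\nu=m-|A|+1\ge q$. By Lemma 1 and (B.3), the inequality
$$\big|\hat\sigma_{i,A}^2/\sigma_{i,A}^2-1\big|\le\kappa^2/10\tag{A.1}$$
holds for all such pairs with $A\in\mathcal F_0$, except with probability at most
$$2p\,(2p+1)^{36L^{12}K/\kappa^2}\exp(-q\kappa^4/800)\le\delta.$$
Work on the intersection of this event with $\mathcal E\cap\mathcal E'$.

By (2.2), the vector $\beta_i$ satisfies (2.4), so $S_i$ is admissible. Conversely, let $A$ be admissible with witness $u$, and put $v=L^4\theta_iu/\kappa$. Then $|v_j|\ge\theta_j$ on $A$, and
$$\|v\|_\Sigma^2\le K\|v\|_{\hat\Sigma}^2\le9L^{12}K/\kappa^2.$$
So every admissible set belongs to $\mathcal F_0$ and satisfies (A.1).

By (2.3), the smallest score lies between $(1-\kappa^2/10)\theta_i^{-2}$ and $(1+\kappa^2/10)\theta_i^{-2}$. The set $S_i$ is retained, because
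$$1+\kappa^2/10\le(1+\kappa^2/2)(1-\kappa^2/10).$$
No set that misses a member of $S_i$ is retained, because
$$(1+\kappa^2)(1-\kappa^2/10)>(1+\kappa^2/2)(1+\kappa^2/10).$$
Thus $S_i$ is the unique retained set of minimum size. ∎

### A.2 Proof of Theorem 2

We use three ensembles. In each, the coordinates not mentioned are independent standard normal variables. We write $\mathbf X_A$ for the columns of the data matrix indexed by $A$.

**The bound $n^*\ge d$.** Let $V=\{3,\dots,d+1\}$, and let $B\in\mathbb R^{2\times(d-1)}$ have independent entries uniform on $[1,1.1]$. Put
$$H_0=I_2,\qquad H_1=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$
Under hypothesis $a\in\{0,1\}$, take independent $X_V\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,H_a^{-1})$, and set $(X_1,X_2)^\top=-BX_V+\eta\,\xi$ for a small $\eta>0$. Given $B$, the precision matrix of the first $d+1$ coordinates is
$$\eta^{-2}\,[I_2\ \ B]^\top H_a\,[I_2\ \ B]+\operatorname{diag}(0,0,1,\dots,1).$$

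Its normalized $(1,2)$ entry is $0$ for $a=0$ and $1/2$ for $a=1$. As $\eta\to0$, the other normalized off-diagonal entries converge, uniformly in $B$, to cosines between columns of $[I_2\ \ B]$ in the inner product $H_a$. These cosines all exceed $0.6$. For small $\eta$, both hypotheses therefore lie in $\mathcal G(p,d,\kappa)$, and they have two different fixed graphs.

If $n\le d-1$, then $\mathbf X_V$ has full row rank almost surely. Given $\mathbf X_V$, the matrix $-\mathbf X_VB^\top$ then has a density on $\mathbb R^{n\times2}$. Translation is continuous in $L^1$, so adding the noise changes this conditional law by $o(1)$ in total variation as $\eta\to0$. By dominated convergence, the total variation distance between the two mixtures tends to zero. Every estimator thus has worst-case error at least $1/2$.

**The hidden clique.** Choose $S$ uniformly among the subsets of $[p]$ of size $s$. Choose $z$ uniformly in $[1,2]^S$, extend it by zeros, and let $\Theta=I+zz^\top$. The graph is the clique on $S$, and each edge has normalized strength at least $1/2$.

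Let $P_S$ be the law of the data given $S$, and let $Q$ be its law under $\Theta=I$. Suppose that $n\ge s+2$. Since $1+\|z\|_2^2\le5s$, extending the integral below to $\mathbb R^S$ gives
$$\frac{dP_S}{dQ}=\int_{[1,2]^S}(1+\|z\|_2^2)^{n/2}e^{-\|\mathbf X_Sz\|_2^2/2}\,dz\le\frac{(5s)^{n/2}(2\pi)^{s/2}}{\det(\mathbf X_S^\top\mathbf X_S)^{1/2}}.$$
Given $S$ and $z$, (B.4) shows that the determinant is distributed as $(1+\|z\|_2^2)^{-1}\Pi$, where $\Pi=\prod_{j=1}^s\chi^2_{n-j+1}$ has independent factors. We have
$$\mathbb E\,\Pi^{-1}=\prod_{j=1}^s(n-j-1)^{-1}\le1/s!.$$
Hence $\Pi\ge e^{-s}s!\ge(s/e^2)^s$ with probability at least $1-e^{-s}$. With at least this $P_S$-probability,
$$\frac{dP_S}{dQ}\le\Lambda:=(5s)^{(n+1)/2}(2\pi e^2/s)^{s/2}.$$

Let $E_S$ be the event that a given estimator outputs the clique on $S$. These events are disjoint, and $P_S(E_S)\le e^{-s}+\Lambda Q(E_S)$. The average success probability is therefore at most $e^{-s}+\Lambda/\binom ps$. Put
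$$n_1=\frac{s\,(2\log p-\log s-6)}{\log(5s)}-1.$$
If $n\le n_1$, then $\binom ps\ge(p/s)^s$ gives
$$\log\Big(\Lambda\Big/\binom ps\Big)\le\frac s2\big(\log(2\pi e^2)-6\big)\le-s.$$
The success probability is then at most $2e^{-s}<1/2$.

An estimator may discard observations, so $n^*>n_1$ whenever $n_1\ge s+2$. Otherwise $n^*\ge d>n_1-3$. This proves (3.1).

**A single weak edge.** Take $\Theta=I$ together with the matrices $I+\kappa(e_ie_j^\top+e_je_i^\top)$ for $i<j$. These give $N=\binom p2+1\ge\max\{4,p\}$ different graphs. Each model has Kullback–Leibler divergence at most $\kappa^2/(1-\kappa^2)\le2\kappa^2$ from $\mathcal N(0,I)$. By Fano's inequality, error at most $1/4$ requires
$$2n\kappa^2\ge\tfrac34\log N-\log2\ge\tfrac14\log p.\qquad∎$$

### A.3 Proof of Theorem 3

**Sample size.** The choice of $m$ gives $q\ge m/2$ and $K\le4e^2R$. Thus $\log M\le CR\kappa^{-2}\log p$. Considering the cases $d\kappa^2\le1$ and $d\kappa^2>1$ separately, we get
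$$R\kappa^{-2}\le C\Big(\kappa^{-2}+\frac{d}{\log(2+d\kappa^2)}\Big).$$
Also $\log R\ge\frac12\log(2+d\kappa^2)$ and $\log(2+d\kappa^2)\le\log p$. These inequalities give the stated bound on $m+T+n'$.

**Preliminary events.** Condition on the first two blocks, and assume that $\mathcal E$ holds. The bound $\mathbb P(\mathcal E)\ge1-3\delta$ in Lemma 4 involves only Steps 1–3. By (B.2) and a union bound over $M^2$ pairs, with probability at least $1-\delta$,
$$\tfrac12\|v\|_\Sigma\le\|v\|_{\tilde\Sigma}\le2\|v\|_\Sigma\tag{A.2}$$
for all $v$ supported in a union of two members of $\mathcal L$.

On this event, (2.1) gives $\tau_j\le2\theta_j$, and taking $v=\beta_j/\|\beta_j\|_{\tilde\Sigma}$ gives $\tau_j\ge\theta_j/2$. Hence
$$\frac{\kappa\theta_j}{64\theta_i}\le h_j\le\frac{\kappa\theta_j}{4\theta_i}.\tag{A.3}$$
In particular, $\beta_i$ is a candidate.

**Accepted candidates have the same support.** Let $u$ and $u'$ both be accepted. The triangle inequality and (4.1) give
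$$D_2^U(u'-u)\le D_1^U(\tilde\beta_{i,U}-u)+D_1^U(\tilde\beta_{i,U}-u')\le\tfrac23D_2^U(u'-u).$$
So $D_2^U(u'-u)=0$. By (A.2), this means $|u_j-u_j'|\le2h_j$ for all $j$. Nonzero entries of candidates have magnitude at least $4h_j$, so the two supports agree.

**The vector $\beta_i$ is accepted.** For $A\subseteq[p]\setminus S_i$ with $|A|\le d$, put $V=(S_i\cup A)\setminus\{i\}$ and
$$\rho(A)=\min\{\|v\|_\Sigma:\ \operatorname{supp}v\subseteq V,\ |v_j|\ge\theta_j\text{ for all }j\in A\}.$$
Then $\rho(\emptyset)=0$, and $\rho(A)\ge1$ for nonempty $A$ by (2.1). Lemma 1 with $J=[p]\setminus S_i$ gives
$$|\{A:\rho(A)^2\le r\}|\le(2p+1)^{4r}.\tag{A.4}$$

Let $u'$ be a candidate, and put $A=\operatorname{supp}u'\setminus S_i$ and $U=S_i\cup A$. Any $v$ feasible in the definition of $D_2^U(u'-\beta_i)$ has $|v_j|\ge2h_j$ on $A$. By (A.2) and (A.3),
$$D_2^U(u'-\beta_i)\ge\frac{\kappa\rho(A)}{64\theta_i}.\tag{A.5}$$

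Let $\mathbf X$ be the data matrix of the last block. The vector $g=\theta_i\mathbf X\beta_i$ is standard Gaussian and independent of $\mathbf X_V$. On $V$ we have
$$\tilde\beta_{i,U}-\beta_i=-\zeta/\theta_i,\qquad\zeta=(\mathbf X_V^\top\mathbf X_V)^{-1}\mathbf X_V^\top g.$$
Define
$$f_A(g)=\min\{\|v\|_{\tilde\Sigma}:\ \operatorname{supp}v\subseteq V,\ |v_j-\zeta_j|\le\kappa\theta_j/64\text{ for all }j\in V\}.$$
By (A.3), $D_1^U(\tilde\beta_{i,U}-\beta_i)\le f_A(g)/\theta_i$. In view of (A.5), it is enough to show that
$$f_A(g)\le\kappa\rho(A)/192\tag{A.6}$$
for every $A$ such that the left inequality in (A.2) holds on $V$.

That inequality depends only on $\mathbf X_V$. Condition on a value of $\mathbf X_V$ for which it holds. Each $\zeta_j$ is then a centered Gaussian variable, and (2.1) gives
$$\operatorname{Var}(\zeta_j)=\max_{v\ne0,\ \operatorname{supp}v\subseteq V}\frac{v_j^2}{n'\|v\|_{\tilde\Sigma}^2}\le\frac{4\theta_j^2}{n'}.$$
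Since $f_A=0$ when $|\zeta_j|\le\kappa\theta_j/64$ for all $j$, we obtain
$$\mathbb P(f_A>0\mid\mathbf X_V)\le2p\exp(-n'\kappa^2/2^{15})\le\delta/(2p).$$
This handles $A=\emptyset$. It also shows that $f_A$ has conditional median zero for every $A$.

The function $f_A$ is the $\tilde\Sigma$-distance from $\zeta$ to a fixed box, and $\mathbf X_V\zeta$ is an orthogonal projection of $g$. Hence $f_A$ is $(n')^{-1/2}$-Lipschitz in $g$. By (B.5), for nonempty $A$ the inequality (A.6) fails with conditional probability at most $\exp(-cn'\kappa^2\rho(A)^2)$.

Group the nonempty sets according to the integer part $r$ of $\rho(A)^2$. By (A.4), their total failure probability is at most
$$\sum_{r\ge1}(2p+1)^{4(r+1)}e^{-cn'\kappa^2r}\le\delta/(2p),$$
because $n'\kappa^2\ge C\log(p/\delta)$. A union bound over $i$ shows that every $\beta_i$ is accepted, apart from an additional event of probability at most $\delta$. The overall failure probability is at most $5\delta$. ∎

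## Appendix B: Tail Bounds and Distributional Facts

Let $Z$ be an $n\times s$ matrix with independent standard normal entries, and let $s_{\min}(Z)$ be its smallest singular value.

**(B.1)** If $n\ge s\ge2$ and $q=n-s+1$, then $\mathbb P(s_{\min}(Z)\le x)\le(e\sqrt n\,x/q)^q$ for all $x>0$ (Chen and Dongarra, 2005; see Halko et al., 2011, Proposition A.3).

**(B.2)** If $n\ge16s$, then all singular values of $Z$ lie in $[\sqrt n/2,\,2\sqrt n]$ with probability at least $1-2e^{-n/32}$ (Davidson and Szarek, 2001, Theorem II.13).

**(B.3)** The Chernoff bounds for the chi-squared distribution give $\mathbb P(\chi_\nu^2>5\nu)\le e^{-\nu}$, and $\mathbb P(|\chi^2_\nu/\nu-1|>x)\le2e^{-\nu x^2/8}$ for $0<x<1$.

**(B.4)** Let $\Omega\succ0$, $n\ge s$ and $W=\Omega^{1/2}Z^\top Z\,\Omega^{1/2}$. Then $(\Omega^{-1})_{ii}/(W^{-1})_{ii}\sim\chi^2_{n-s+1}$. Moreover, $\det W/\det\Omega$ is distributed as a product of independent variables $\chi_n^2,\dots,\chi^2_{n-s+1}$ (Muirhead, 1982, Theorems 3.2.12 and 3.2.15). Kolar and Liu (2015) use the first identity to analyze exhaustive subset search in discriminant analysis, and Lemma 5 uses it in the same way.

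**(B.5)** If $g$ is a standard Gaussian vector, $f$ is $\ell$-Lipschitz and $f(g)$ has median $\mu$, then $\mathbb P(f(g)>\mu+x)\le e^{-x^2/(2\ell^2)}$ for all $x>0$ (Ledoux, 2001).

## References

Bell, R. and Cover, T. M. (1988). Game-theoretic optimal portfolios. *Management Science* 34.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Gao, M., Tai, W. M. and Aragam, B. (2023). KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.

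Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*. arXiv:1905.01282.

Kolar, M. and Liu, H. (2015). Optimal feature selection in high-dimensional discriminant analysis. *IEEE Trans. Inform. Theory* 61.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*. arXiv:1703.04886.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

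Novikoff, A. B. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*.
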